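# Exact Mendelian randomization and its price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Within-family Mendelian randomization (MR) can be protected against linked pleiotropic variants by conditioning on the chromosome outside a window around the instrument. The resulting test is only almost exact, because it needs a model of meiosis. We ask whether the model can be dropped, and at what cost. We construct a permutation test that is valid in finite samples under every law of meiosis common to the parents, given at most $s$ pleiotropic variants at unknown positions outside the window. We then show that no valid test has greater limiting power against Gaussian local alternatives. With $N$ trios, a meiosis that has $K\ge1$ crossovers outside the window keeps all of its information if $s^{K+1}$ is polynomially smaller than $N$, and none if it is polynomially larger. Meioses with $K=0$ are always usable. The optimal efficiency is therefore a step function of $\log s/\log N$, with jumps at $1/2,1/3,1/4,\dots$. If Haldane's model is true but is not assumed, the steps are the values of a Poisson distribution function.

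## 1 Introduction

### 1.1 A brief history of conditioning on flanking markers

Haldane (1919) modelled the crossovers on a chromosome as a Poisson process. In this model, inheritance at two markers screens the segment between them from the rest of the chromosome. Zeng (1993) used this property to separate the effects of linked loci in experimental crosses. In human genetics, the transmission disequilibrium test (Spielman, McGinnis and Ewens, 1993) removed confounding by population structure, but it does not separate linked loci. Bates et al. (2020) achieved both aims by resampling a window of the offspring's chromosome given the parents and the remainder of the genome.

Tudball, Davey Smith and Zhao (2022) built a design for MR on this randomization; see also LaPierre et al. (2023). They showed that a window containing a cause of the exposure and no pleiotropic variant yields a valid instrument. They called their test *almost exact* because its level is guaranteed only if the meiosis model is correct. As they point out, human crossovers interfere with one another (Broman and Weber, 2000), so Haldane's model is an approximation. Their suggested remedy is to substitute a better model.

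### 1.2 Towards exact inference for MR

We consider using no model at all. The problem is then one of conditional independence testing with an unknown covariate law, for which three kinds of result are available.

First, Berrett et al. (2020) bound the error caused by an incorrect law, and Niu et al. (2024) prove asymptotic validity when the law can be estimated well enough. Second, permuting within bins is approximately valid under smoothness conditions on the null (Kim et al., 2022; see Chen, Hore and Barber, 2026, for adaptive bins). Third, without restrictions on the null, no test has power when the conditioning variable is continuous (Shah and Peters, 2020) or rarely tied (Kim et al., 2022).

These results do not determine what is possible in MR. The conditioning variable is a random step function, whose law has both atoms and continuous parts of every dimension. Moreover, the outcome depends on it only through its values at an unknown set of loci.

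### 1.3 Our contributions

We give a test that has the nominal level under any law of meiosis (Theorem 1) and find its limiting power (Theorem 2). We prove a matching bound for all tests, including those that are only asymptotically valid (Theorem 3). Together these give the price of dropping the model, constant included (Corollary 1). For the first two steps of the efficiency curve, the optimal test is inexpensive to compute (Proposition 3).

Several ingredients are borrowed. Stratified permutation is classical, and Kang et al. (2022) maximize a p-value over the possible sets of invalid instruments. Our lower bound perturbs two nuisance functions with the same random signs, following Robins et al. (2009). The first threshold, $s\approx\sqrt N$, parallels that of Cai and Guo (2017) for sparse regression with an unknown design law. To our knowledge, the sequence of thresholds and the exact efficiencies between them are new.

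## 2 Background

### 2.1 Genetic preliminaries

Identify the chromosome with $[0,\ell]$. The instrument lies at $j$ in a fixed window $(a,b)$, where $0<a<j<b<\ell$. Let $\mathcal O=[0,a]\cup[b,\ell]$.

Consider $N$ trios in which the mother is heterozygous at $j$. Set $U_i(x)=1$ if offspring $i$ inherits position $x$ from the maternal homologue that carries the effect allele at $j$, and $U_i(x)=-1$ otherwise. The function $U_i$ is right-continuous and has finitely many jumps, which are the crossovers. Define

- the instrument $Z_i=U_i(j)$;
- the restriction $W_i$ of $U_i$ to $\mathcal O$;
- the number $K_i$ of crossovers in $(0,a]\cup(b,\ell]$.

We treat $U_i$ as observed, which idealizes dense markers and known parental haplotypes.

### 2.2 Causal inference preliminaries

Let $D_i$ be the exposure, $Y_i(d)$ the potential outcome and $Y_i=Y_i(D_i)$. The data are $(U_i,D_i,Y_i)_{i\le N}$. Let $\mathcal F$ contain everything else that determines the phenotypes: ancestry, parental haplotypes and phenotypes, environment, the paternal gametes and transmissions on other chromosomes. The exposure $D_i$ is an arbitrary function of $U_i$ and $\mathcal F$.

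**Assumption 1.** The processes $U_1,\dots,U_N$ are independent draws from a common law, and are independent of $\mathcal F$.

The common law is unrestricted. It may have any genetic map, any form of interference, and segregation distortion at the instrument.

**Assumption 2.** There are a set $\mathcal J_y\subset\mathcal O$ with $|\mathcal J_y|\le s$ and $\mathcal F$-measurable functions $f_i$ such that
$$Y_i(d)=f_i\big(U_i(x):x\in\mathcal J_y\big)+\beta d .$$
When $s=\infty$, $f_i$ may be any function of $W_i$.

The analyst knows the bound $s\ge1$ but not $\mathcal J_y$. The pleiotropic variants may be untyped, may interact, and may act differently in each family.

We test $\beta=\beta_0$ using the adjusted outcome $Q_i=Y_i-\beta_0D_i$. Let $H_0(s)$ be the set of distributions satisfying Assumptions 1 and 2 with $\beta=\beta_0$. All tests below are one-sided, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

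## 3 Exact Mendelian randomization

### 3.1 Dependence on the meiosis model

Let $\pi_0$ be the true law of meiosis, and put
$$m(W)=\mathbb E_{\pi_0}(Z\mid W),\qquad v(W)=1-m(W)^2 .$$
The almost exact test resamples $Z$ with the conditional mean $m_H$ given by Haldane's model. This mean depends only on $U(a)$ and $U(b)$, and lies in $(-1,1)$. One statistic proposed by Tudball, Davey Smith and Zhao (2022) is $\sum_iQ_iX_i$, where $X=2(Z-m_H)/(1-m_H^2)$ is their clever covariate.

**Proposition 1.** *Unless $m=m_H$ almost surely, there is a null distribution with meiosis law $\pi_0$ and finitely many pleiotropic variants under which this test rejects with probability tending to one.*

*Proof.* The variable $\mathbb E(X\mid W)$ is not almost surely zero. By martingale convergence, neither is $f=\mathbb E\{X\mid U(x),x\in\mathcal G\}$ for some finite $\mathcal G\subset\mathcal O$. Let $Q$ be $f$ plus independent standard normal noise. Then $N^{-1}\sum_iQ_iX_i\to\mathbb Ef^2>0$. The resampled statistic has conditional mean zero and conditional variance $O_P(N)$, so Chebyshev's inequality completes the proof. ∎

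In a narrow window this failure may require a very large sample. Still, no fixed error in $m$ is harmless at all sample sizes.

### 3.2 Hypothesis testing

Instead of simulating meioses, we exchange observed meioses between families. Fix $k\ge0$ and retain the trios with $K_i\le k$. Cut each of $(0,a]$ and $(b,\ell]$ into
$$g=\lceil N^{1/(k+1)}\log N\rceil \tag{1}$$
equal intervals, open on the left and closed on the right. We call these the grid intervals.

For a finite set $\mathcal S\subset\mathcal O$, cut the grid intervals further at the points of $\mathcal S$. The *$\mathcal S$-label* of a trio consists of $U_i(a)$, $U_i(b)$ and the number of crossovers in each resulting interval. Retained trios with the same label form a stratum. Let $\tilde{\boldsymbol Z}$ be obtained by permuting the instruments uniformly within strata, and write $\tilde{\mathbb P}$ for probability over this permutation. Define
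$$P_{\mathcal S}=\tilde{\mathbb P}\Big(\sum_{K_i\le k}\tilde Z_iQ_i\ge\sum_{K_i\le k}Z_iQ_i\Big),\qquad P^{(k)}=\max_{|\mathcal S|\le s}P_{\mathcal S}. \tag{2}$$

When $k=0$, neither $g$ nor $\mathcal S$ plays a role. We keep the offspring with no crossover outside the window, group them by $(U_i(a),U_i(b))$, and compare carriers with non-carriers of the effect allele within groups.

**Theorem 1.** *For every $N$, $k$ and finite $s$, and every distribution in $H_0(s)$,*
$$\mathbb P(P^{(k)}\le\alpha)\le\alpha .$$
*For $k=0$ this also holds under $H_0(\infty)$.*

*Proof.* Take $\mathcal S=\mathcal J_y$, and condition on $\mathcal F$ and on all the $\mathcal S$-labels. A label determines $K_i$ and the values of $U_i$ on $\mathcal J_y$, so the strata and the $Q_i$ are fixed. By Assumption 1, the $Z_i$ are conditionally independent, with laws that depend only on their labels. Their joint law is thus invariant under permutations within strata. Hence $P_{\mathcal J_y}$ is a valid p-value, and $P^{(k)}\ge P_{\mathcal J_y}$. If $k=0$, the label of a retained trio determines all of $W_i$, so the argument also applies with $s=\infty$. ∎

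### 3.3 Power

As is usual in sensitivity analysis (Rosenbaum, 2010), we evaluate power when there is an effect and the feared bias is absent. Let the trios be independent and identically distributed, with
$$U\sim\pi_0,\qquad Q=\tau Z+\varepsilon,\qquad \tau=h/\sqrt N, \tag{3}$$
where $h>0$ is fixed and $\varepsilon\sim\mathcal N(0,1)$ is independent of $U$. In a linear Gaussian model, $\tau$ is $\beta-\beta_0$ times the effect of $Z$ on $D$, in units of the residual standard deviation. Remark 2 below adds pleiotropy to (3).

Define
$$I_k=\mathbb E_{\pi_0}\big[v(W)\,1\{K\le k\}\big],\qquad I_\infty=\mathbb E_{\pi_0}v(W).$$
The benchmark is an analyst who knows the law of meiosis.

**Proposition 2.** *Suppose that $s\to\infty$ or $s=\infty$, and restrict $H_0(s)$ to the meiosis law $\pi_0$, where $I_\infty>0$. The largest limiting power of level-$\alpha$ tests against (3) is $\Phi(h\sqrt{I_\infty}-z_\alpha)$.*

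*Proof.* Resample each $Z_i$ from its law given $W_i$, and use the statistic $N^{-1/2}\sum_i\{Z_i-m(W_i)\}Q_i$. By the Lindeberg theorem, its resampling law tends to $\mathcal N(0,I_\infty)$ and its sampling law tends to $\mathcal N(hI_\infty,I_\infty)$. This attains the stated power.

Conversely, let $m_{\mathcal G}=\mathbb E_{\pi_0}\{Z\mid U(x),x\in\mathcal G\}$ for finite $\mathcal G\subset\mathcal O$. The model $Q=\tau m_{\mathcal G}+\varepsilon$ is null for large $N$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(h\|Z-m_{\mathcal G}\|_2-z_\alpha)$. Finally, $m_{\mathcal G}\to m$ in $L^2$ as $\mathcal G$ increases to a dense subset of $\mathcal O$ containing its endpoints. ∎

The next assumption concerns only the alternative. It is not needed for validity.

**Assumption 3.** The law $\pi_0$ has $I_0>0$ and satisfies the following conditions.

1. For some $C$, the probability that each of the disjoint intervals $A_1,\dots,A_r\subset\mathcal O$ contains a crossover is at most $\prod_l(C|A_l|)$, for every $r$.
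2. Given $U(a)$, $U(b)$ and the number of crossovers on each side of the window, $m$ is a Lipschitz function of the ordered crossover positions.

Haldane's model satisfies Assumption 3. So does any stationary renewal process whose gap density is positive on $(0,\infty)$ and Lipschitz on $[0,\ell]$. Indeed, its renewal density is bounded on $[0,\ell]$. Also, $m$ is a ratio of Lipschitz functions of the nearest outside crossovers, with a denominator bounded away from zero. This class includes the gamma model of Broman and Weber (2000) with shape at least two.

**Theorem 2.** *Let Assumption 3 hold and fix $k$. If $k\ge1$, suppose that $s\le N^\gamma$ for some $\gamma<1/(k+1)$. Then, under (3),*
$$\mathbb P(P^{(k)}\le\alpha)\to\Phi\big(h\sqrt{I_k}-z_\alpha\big).$$

The proof is in Appendix A.1. The test recovers all the information in the retained trios without knowing $\pi_0$. There are roughly $g^k$ strata and $N^s$ stratifications, so maximizing over $\mathcal S$ moves the statistic by about $(g^ks)^{1/2}$, up to logarithms. This is negligible compared with $\sqrt N$.

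### 3.4 A bound for all tests

One might hope to use the discarded trios by estimating the law of meiosis from the data. The next theorem rules this out.

**Theorem 3.** *Let Assumption 3 hold, fix $k\ge0$, and suppose that $s\ge N^\gamma$ for some $\gamma>1/(k+2)$. Let $\phi_N$ be any tests such that $\limsup_N\sup_{H_0(s)}\mathbb E\phi_N\le\alpha$. Then, under (3),*
$$\limsup_N\mathbb E\phi_N\le\Phi\big(h\sqrt{I_k}-z_\alpha\big).$$
*The bound holds even if the level is required only for null distributions in which*

1. *$W$ has the same law as under $\pi_0$;*
2. *the density of $U$ relative to $\pi_0$ is within $N^{-c}$ of one, for a sufficiently small $c>0$;*
3. *$Q$ is a function of $U$ on $\mathcal J_y$, the same in every family, plus independent $\mathcal N(0,1)$ noise.*

The proof is in Appendix A.3. Combining the theorems gives our main result.

**Corollary 1.** *Let Assumption 3 hold. Suppose that $s\to\infty$ and $\log s/\log N\to\gamma\in[0,\infty]$, where $\gamma\notin\{1/2,1/3,\dots\}$. The supremum of the limiting power against (3), over sequences of level-$\alpha$ tests of $H_0(s)$, is*
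$$\Phi\big(h\sqrt{I_{k(\gamma)}}-z_\alpha\big),\qquad k(\gamma)=\max\{0,\lceil1/\gamma\rceil-2\},$$
*where $k(0)=\infty$. For $\gamma>0$ it is attained by $P^{(k(\gamma))}$. The efficiency relative to a known law of meiosis is $I_{k(\gamma)}/I_\infty$.*

*Proof.* For $\gamma>0$ and $k=k(\gamma)$, we have $\gamma>1/(k+2)$, and either $k=0$ or $\gamma<1/(k+1)$. Theorems 1–3 therefore apply. For $\gamma=0$, Theorem 2 applies for every $k$ and $I_k\uparrow I_\infty$. Proposition 2 gives the matching bound. ∎

**Remark 1.** Suppose that $\pi_0$ is Haldane's model, with distance in Morgans. The null laws in the proof of Theorem 3 are invariant under $U\mapsto-U$, so they obey Mendel's first law. For $k=0$, their outcomes can be taken to be additive in the pleiotropic variants.

They also have no chromatid interference, meaning that the crossovers arise by keeping each point of some chiasma process independently with probability one half. To see this, let $p$ be the density of the crossover configuration, so that $|e^\ell p-1|\le N^{-c}$. Define
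$$p^*(\boldsymbol y)=2^{|\boldsymbol y|}\sum_{r\ge0}\frac{(-1)^r}{r!}\int_{[0,\ell]^r}p(\boldsymbol y\cup\boldsymbol z)\,d\boldsymbol z .$$
This is at least $2^{|\boldsymbol y|}e^{-\ell}(e^{-\ell}-N^{-c}e^{\ell})$, which is positive for large $N$. By the binomial theorem, thinning $p^*$ returns $p$. Adding either biological constraint to the null hypothesis therefore does not improve the bound.

**Remark 2.** Add to $Q$ in (3) a fixed function $f$ of $U$ at finitely many loci in $\mathcal O$. Theorem 3 still holds, as one sees by adding $f$ to every outcome in its proof. Theorem 2 still holds if $k\le3$ or if $\pi_0$ is Haldane's model; see Appendix A.1.

### 3.5 Simplification via sorting

The test with $k=0$ is an ordinary permutation test with at most four strata. For $k=1$, the maximization in (2) can be avoided.

Take $g=\lceil s\sqrt N\rceil$ in place of (1), and stratify with $\mathcal S=\emptyset$. Let block $0$ contain the trios with $K_i=0$. For $1\le t\le2g$, let block $t$ contain those whose only outside crossover lies in the $t$th grid interval. Put $\Delta_t=\sum_{i\in\text{block }t}(\tilde Z_i-Z_i)Q_i$ and
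$$P^\dagger=\tilde{\mathbb P}\Big(\max_{\mathcal B\subset\{1,\dots,2g\},\ |\mathcal B|\le s}\ \sum_{t\notin\mathcal B}\Delta_t\ge0\Big).$$
For each permutation, the maximum is found by deleting the most negative of $\Delta_1,\dots,\Delta_{2g}$, up to $s$ of them.

**Proposition 3.** *The p-value $P^\dagger$ is valid under $H_0(s)$ for every $N$. If Assumption 3 holds and $s\le N^\gamma$ with $\gamma<1/2$, its power against (3) tends to $\Phi(h\sqrt{I_1}-z_\alpha)$.*

The proof is in Appendix A.2.

## 4 Example

Suppose that Haldane's model is true, and let $\lambda$ be the genetic length of $\mathcal O$ in Morgans. Then $K$ is Poisson with mean $\lambda$. It is independent of $v(W)$, which depends only on $U(a)U(b)$. Hence
$$\frac{I_k}{I_\infty}=e^{-\lambda}\sum_{r=0}^k\frac{\lambda^r}{r!}.$$

*Table 1. Optimal efficiency without a meiosis model, when $s=N^\gamma$.*

| $\lambda$ | $\gamma>\frac12$ | $\frac13<\gamma<\frac12$ | $\frac14<\gamma<\frac13$ | $\frac15<\gamma<\frac14$ |
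|---|---|---|---|---|
| 0.5 | 0.607 | 0.910 | 0.986 | 0.998 |
| 1 | 0.368 | 0.736 | 0.920 | 0.981 |
| 2 | 0.135 | 0.406 | 0.677 | 0.857 |
| 3 | 0.050 | 0.199 | 0.423 | 0.647 |

With no bound on the number of pleiotropic variants, exact MR asymptotically needs $e^\lambda$ times as many trios as the best almost exact test, and no method needs fewer.

## 5 Discussion

The meiosis model in within-family MR can be removed at the cost of a constant factor in sample size. The model is needed to compare gametes that differ outside the window, and Corollary 1 says when the data can take over that role. Under Haldane's model the cost is smallest on short chromosomes.

Some assumptions remain. The mothers must share a law of meiosis, and chromosomes must be transmitted independently. Heritable variation in hotspot use (Baudat et al., 2010) violates the first condition. Measured determinants of recombination can be added to the labels without changing the proof of Theorem 1, but unmeasured ones remain a threat. Errors in parental phase are not covered.

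The power results are asymptotic with the window fixed, and we have not studied finite-sample power. A narrow window contains few crossovers, so we expect the first two steps to be the ones relevant to present cohorts.

Three questions are left open. We have not determined the power at the thresholds $\gamma=1/2,1/3,\dots$. We do not know a fast optimal test for $k\ge2$. Finally, the bound for $k\ge1$ uses interactions between pleiotropic variants, and may be improvable if additivity is assumed.

## Appendix A: Technical proofs

Constants $C$ do not depend on $N$ and may change from line to line. We use Theorem 4 of Hoeffding (1963): a continuous convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement.

### A.1 Theorem 2

Vectors are indexed by the retained trios. We identify a stratification with the orthogonal projection $\Pi$ onto the vectors that are constant on strata, and write $\Pi^\perp$ for the complementary projection. Put
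$$\boldsymbol e=\boldsymbol Z-\boldsymbol m,\qquad \boldsymbol Q^\circ=\Pi^\perp\boldsymbol Q,\qquad T=\langle\boldsymbol Z,\boldsymbol Q^\circ\rangle,\qquad \tilde T=\langle\tilde{\boldsymbol Z},\boldsymbol Q^\circ\rangle .$$
The permutation p-value equals $\tilde{\mathbb P}(\tilde T\ge T)$.

**Lemma 1.** *Assume (3) and Assumption 3, and fix $k$. Consider at most $e^H$ stratifications, where $H\ge1$, all determined by $W_1,\dots,W_N$. Suppose that each refines the stratification by $\emptyset$-labels and has at most $\kappa$ strata, and that*
$$(\kappa+H+N/g^2)(H+\log^2N)=o(N). \tag{4}$$
*Then, uniformly over these stratifications,*
$$N^{-1/2}T=hI_k+N^{-1/2}\langle\boldsymbol e,\boldsymbol\varepsilon\rangle+o_P(1),\qquad \sup_x\big|\tilde{\mathbb P}(\tilde T\le x\sqrt{NI_k})-\Phi(x)\big|=o_P(1).$$

*Proof.* Given the $W_i$, the coordinates of $\boldsymbol e$ are independent and centred, and each has range at most two. Hence $\mathbb E\exp\langle\boldsymbol t,\boldsymbol e\rangle\le\exp(\|\boldsymbol t\|^2/2)$. If $\boldsymbol G$ is an independent standard Gaussian vector, then, still given the $W_i$,
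$$\mathbb E\,e^{\|\Pi\boldsymbol e\|^2/4}=\mathbb E\,e^{\langle\Pi\boldsymbol G,\boldsymbol e\rangle/\sqrt2}\le\mathbb E\,e^{\|\Pi\boldsymbol G\|^2/4}\le2^{\kappa/2}.$$
The same holds for $\boldsymbol\varepsilon$. A union bound gives
$$\max_\Pi\big(\|\Pi\boldsymbol e\|^2+\|\Pi\boldsymbol\varepsilon\|^2\big)=O_P(\kappa+H). \tag{5}$$

By Assumption 3, $m$ varies by $O(1/g)$ within a stratum. The vector $\boldsymbol r=\Pi^\perp\boldsymbol Z-\boldsymbol e=\Pi^\perp\boldsymbol m-\Pi\boldsymbol e$ therefore satisfies $\max_\Pi\|\boldsymbol r\|^2=O_P(\kappa+H+N/g^2)$. Since $\|\boldsymbol e\|^2/N\to I_k$ in probability, we obtain $\|\Pi^\perp\boldsymbol Z\|^2/N=I_k+o_P(1)$ uniformly. Now
$$T=\tau\|\Pi^\perp\boldsymbol Z\|^2+\langle\boldsymbol e,\boldsymbol\varepsilon\rangle+\langle\boldsymbol r,\boldsymbol\varepsilon\rangle .$$
Given the $U_i$, the last term is centred Gaussian. Its largest absolute value over $\Pi$ is $O_P(\sqrt H\max_\Pi\|\boldsymbol r\|)$, which is $o_P(\sqrt N)$ by (4). This proves the first claim.

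For the second claim we use the coupling of Hájek (1960). Let $Q_*=2\max_i|Q_i|=O_P(\sqrt{\log N})$, which bounds every $|Q_i^\circ|$. Consider a stratum with $n$ trios, of which $n_+$ have $Z_i=1$. Order its members at random, and independently draw $n_*\sim\mathrm{Bin}(n,n_+/n)$. Set $\tilde Z_i=1$ for the first $n_+$ members and $Z_i^*=1$ for the first $n_*$, with all other values equal to $-1$.

The stratum's contribution to $\langle\tilde{\boldsymbol Z}-\boldsymbol Z^*,\boldsymbol Q^\circ\rangle$ is $\pm2$ times the sum of a simple random sample of $|n_*-n_+|$ centred values. It has mean zero and variance at most $4Q_*^2\,\mathbb E|n_*-n_+|\le2Q_*^2\sqrt n$. Summing over the independently coupled strata gives a variance of at most $2Q_*^2\sqrt{\kappa N}=o_P(N)$.

Given the data, the $Z_i^*$ are independent. The sum $\langle\boldsymbol Z^*,\boldsymbol Q^\circ\rangle$ has mean zero and variance $\sum_iw_i(Q_i^\circ)^2$, where $w_i=1-(\Pi\boldsymbol Z)_i^2\in[0,1]$. Uniformly in $\Pi$, we have

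- $\sum_iw_i=\|\Pi^\perp\boldsymbol Z\|^2=NI_k+o_P(N)$;
- $\|\boldsymbol Q^\circ-\boldsymbol\varepsilon\|\le h+\|\Pi\boldsymbol\varepsilon\|=o_P(\sqrt N)$, by (5);
- $\sum_iw_i(\varepsilon_i^2-1)=O_P(\sqrt{NH}+H)=o_P(N)$, by Bernstein's inequality and a union bound.

The variance is thus $NI_k+o_P(N)$. The Berry–Esseen theorem gives a normal approximation with uniform error $O_P(Q_*/\sqrt N)$, and the coupling transfers the convergence to $\tilde T$. ∎

*Proof of Theorem 2.* If $k=0$, apply Lemma 1 with $\kappa=4$ and $H=1$.

If $k\ge1$, there are at most $\kappa=4(2g+s+1)^k$ strata. A point $x\in\mathcal S$ affects the stratification only through the numbers of outside crossovers at or to the left of $x$ in the retained trios. This vector takes at most $kN+1$ values, so we may take $H=1+s\log(kN+2)$. Then
$$\kappa=O(N^{k/(k+1)}\log^kN),\qquad H=O(N^\gamma\log N),$$
and (4) follows from (1) and $\gamma<1/(k+1)$.

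In both cases Lemma 1 gives
$$P^{(k)}=1-\Phi\Big(h\sqrt{I_k}+\langle\boldsymbol e,\boldsymbol\varepsilon\rangle/\sqrt{NI_k}\Big)+o_P(1).$$
By the central limit theorem, $\langle\boldsymbol e,\boldsymbol\varepsilon\rangle/\sqrt{NI_k}$ is asymptotically standard normal. ∎

*Proof of Remark 2.* For $k=0$ we have $\Pi^\perp\boldsymbol f=0$. For $k\ge1$, the vector $\Pi^\perp\boldsymbol f$ has bounded entries. It vanishes except on the $O_P(N/g)$ trios with a crossover in a grid interval containing a locus of $f$. Its norm is therefore $o_P(\sqrt N)$, and the permutation limit is unchanged. The statistic $T$ gains the term
$$\langle\boldsymbol e,\Pi^\perp\boldsymbol f\rangle+\langle\Pi^\perp\boldsymbol m,\Pi^\perp\boldsymbol f\rangle=O_P\big(\sqrt{HN/g}\big)+O_P(N/g^2),$$
uniformly in $\Pi$. The first part is $o_P(\sqrt N)$. The second is $o_P(\sqrt N)$ for $k\le3$ by (1), and is zero under Haldane's model. ∎

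### A.2 Proposition 3

*Proof.* Let $\mathcal B$ index the grid intervals that contain a point of $\mathcal J_y$, so $|\mathcal B|\le s$. In every other block, the label determines $U_i$ on $\mathcal J_y$. By the proof of Theorem 1, $\tilde{\mathbb P}(\sum_{t\notin\mathcal B}\Delta_t\ge0)$ is a valid p-value. It is at most $P^\dagger$.

For power, Lemma 1 applies to the single stratification, with $\kappa=O(g)$ and $H=1$. It remains to show that $s\max_{t\ge1}|\Delta_t|=o_P(\sqrt N)$, where the probability includes the permutation.

By Assumption 3 and a Chernoff bound, all blocks $t\ge1$ have size $n_t\le CN/g$ with probability tending to one. Write $\Delta_t=\tilde T_t-T_t$, where $\tilde T_t$ and $T_t$ are the block's contributions to $\tilde T$ and $T$. Given the $U_i$, the variable $T_t$ is Gaussian, with variance at most $n_t$ and mean between $0$ and $\tau n_t\le h\sqrt{n_t}$. Given the data, $\tilde T_t$ is centred and sub-Gaussian with variance parameter $4Q_*^2n_t$, by Hoeffding's comparison. Union bounds give
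$$s\max_{t\ge1}|\Delta_t|=O_P\big(s\sqrt{N/g}\,\log N\big)=O_P\big(s^{1/2}N^{1/4}\log N\big)=o_P(\sqrt N).\qquad∎$$

### A.3 Theorem 3

*Proof.* We construct a mixture of null distributions that reproduces the signal in the trios with $k<K\le R$, for a fixed integer $R>k$.

It suffices to specify the law of $(U,Q)$. In each null distribution, draw $D$ from its conditional law given $(U,Q)$ under the alternative, and set $Y(d)=Q+\beta_0d$. Any test then becomes a randomized test based on the $(U_i,Q_i)$. Below, $\mathbb E_0$ denotes expectation under $\pi_0$.

**Step 1: parameters.** Let $q=k+1$. Choose $\delta>0$ such that $(1+10\delta)/(q+1)<\gamma$ and $7\delta<1/(q+1)$. Put
$$n=\lceil N^{(1+10\delta)/(q+1)}\rceil,\qquad M=2\lceil N^{(1+3\delta)/q}\rceil,\qquad\rho=n/M,$$
and define $\eta_1,\eta_2>0$ by
$$\eta_1^2=\tau\rho^{-q}N^{\delta},\qquad\eta_2^2=\tau\rho^{-q}N^{-\delta}.$$
Since $q\ge1$, these satisfy
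$$n=o(s),\quad n\rho^q\asymp N^{7\delta},\quad\rho\to0,\quad\eta_2^2\le\eta_1^2=O(N^{-\delta}),\quad\eta_1\eta_2\rho^q=\tau. \tag{6}$$

Cut each side of the window into $M/2$ equal intervals. For $1\le l\le M$, let $d_l\in\{-1,0,1\}$ be half the increment of $U$ across the $l$th interval. Let $V=\{l:d_l\ne0\}$ and $E=\{q\le|V|\le R\}$. Assumption 3 gives
$$\pi_0(c\subset V)\le(C/M)^{|c|}\qquad\text{for every }c\subset\{1,\dots,M\}. \tag{7}$$
Also $|V|\to K$ almost surely, so $\mathbb E_0(v1_E)\to I_R-I_k$.

**Step 2: the null distributions.** Let $\omega=(A,\sigma)$. Here $A$ is a uniform random $n$-subset of $\{1,\dots,M\}$, and the $\sigma_c$ are independent uniform signs indexed by the $q$-subsets $c$. For sets $c\subset F$ of bounded size,
$$\mathbb P(A\cap F=c)=\rho^{|c|}\{1+o(1)\}\quad\text{uniformly}. \tag{8}$$
In particular, the probability $p_r$ that $A$ meets a given $r$-set in exactly $q$ points satisfies $p_r\sim\binom rq\rho^q$ for $q\le r\le R$.

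Define two functions of $W$:
$$\xi=U(a)^{q+1}\sum_{c\subset A,\ |c|=q}\sigma_c\prod_{l\in c}d_l,\qquad \zeta=\frac{\rho^q}{p_{|V|}}\,\xi\,1_E\,1\{|V\cap A|=q\},$$
with $\zeta=0$ off $E$. If $|V\cap A|=q$, exactly one term of $\xi$ is nonzero, so $\xi^2=1$. Thus $|\zeta|\le2$ for large $N$, and
$$\mathbb E_\omega(\zeta\xi)=\rho^q1_E. \tag{9}$$

Fix a finite $\mathcal G\subset\mathcal O$, and let $m_{\mathcal G}$ be as in Proposition 2. Define $\mathbb P_\omega$ by giving $U$ the density $1+\eta_1\zeta(Z-m)$ relative to $\pi_0$, and setting
$$Q=\tau m_{\mathcal G}+\eta_2\xi+\varepsilon .$$
The density has conditional mean one given $W$, and it is uniformly $1+O(N^{-\delta/2})$. The outcome involves at most $2n+1+|\mathcal G|$ loci. Hence, for large $N$, $\mathbb P_\omega^N$ belongs to $H_0(s)$ and has the three properties in the theorem.

The functions $\xi$ and $\zeta$ are odd in $U$, so the density is even whenever $\pi_0$ is symmetric. If $q=1$, then $\xi$ is linear in $U$. Under Haldane's model, so is $m=m_{\{a,b\}}$. These are the facts used in Remark 1.

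Let $\mathbb P_*$ be the distribution with $U\sim\pi_0$ and
$$Q=\tau m_{\mathcal G}+\tau(Z-m)1_E+\varepsilon .$$
Steps 3–5 prove that
$$\big\|\mathbb E_\omega\mathbb P_\omega^N-\mathbb P_*^N\big\|_{\mathrm{TV}}\to0. \tag{10}$$

**Step 3: reduction to a second moment.** Subtract $\tau m_{\mathcal G}$ from $Q$, which is a bijection of the data. Next, replace $\xi$ by $\xi1\{|V|\le\log N\}$, keeping the same symbol. By (7), $\pi_0(|V|\ge r)\le C^r/r!$. The replacement therefore changes $\mathbb P_\omega^N$ by at most $N\pi_0(|V|>\log N)=o(1)$ in total variation. For large $N$ it preserves $\zeta$ and (9), and now $|\xi|\le\log^qN$.

Relative to $\pi_0\otimes\mathcal N(0,1)$, the one-trio densities are
$$L_\omega=\{1+\eta_1\zeta(Z-m)\}\,e^{\eta_2\xi Q-\eta_2^2\xi^2/2},\qquad L_*=e^{\tau uQ-\tau^2u^2/2},$$
where $u=(Z-m)1_E$. With $\omega'$ an independent copy of $\omega$, the squared $L^2$ distance between the two $N$-trio densities is
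$$\mathbb E\langle L_\omega,L_{\omega'}\rangle^N-2\,\mathbb E\langle L_\omega,L_*\rangle^N+\langle L_*,L_*\rangle^N. \tag{11}$$

Put $\Lambda=\exp\{h^2(I_R-I_k)\}$. The last term in (11) is $(\mathbb E_0e^{\tau^2u^2})^N$, which tends to $\Lambda$. Using $e^x\ge1+x$ and $\mathbb E_0(Z-m\mid W)=0$, we get
$$\langle L_\omega,L_*\rangle=\mathbb E_0\big[\{1+\eta_1\zeta(Z-m)\}e^{\eta_2\tau\xi u}\big]\ge1+\tau\eta_1\eta_2\,\mathbb E_0(v\zeta\xi).$$
By (6), (9) and Jensen's inequality,
$$\mathbb E\langle L_\omega,L_*\rangle^N\ge\{1+\tau^2\mathbb E_0(v1_E)\}^N\to\Lambda .$$
To prove (10), it therefore suffices to show that
$$\limsup_N\mathbb E\langle L_\omega,L_{\omega'}\rangle^N\le\Lambda. \tag{12}$$

**Step 4: averaging over the signs.** Integrating over $Q$, and then over $Z$ given $W$, gives
$$\langle L_\omega,L_{\omega'}\rangle=\mathbb E_0\{(1+x)e^y\},\qquad x=\eta_1^2v\zeta\zeta',\quad y=\eta_2^2\xi\xi'.$$
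Both $x$ and $y$ tend to zero uniformly. For large $N$ we thus have $(1+x)e^y\le1+x+y+xy+2y^2$, and
$$\langle L_\omega,L_{\omega'}\rangle^N\le\exp\big\{N\mathbb E_0(x+y)+N\mathbb E_0(xy)+2N\mathbb E_0y^2\big\}. \tag{13}$$

We control the three terms through
$$\Upsilon=\rho^{-2q}\sum_{c\subset A,\ c'\subset A'}M^{-|c\cup c'|},$$
where $c$ and $c'$ range over $q$-subsets. By (7), $\mathbb E_0|\xi\xi'|\le C\rho^{2q}\Upsilon$. Hence
$$N\mathbb E_0y^2\le CN\eta_2^4\rho^{2q}(\log N)^{2q}\,\Upsilon=O(N^{-2\delta}\log^{2q}N)\,\Upsilon .$$

Next, $N\mathbb E_0(xy)=h^2\Gamma$, where
$$\Gamma=\mathbb E_0\big[v\,1_E\,p_{|V|}^{-2}\,1\{|V\cap A|=|V\cap A'|=q\}\big].$$
This does not depend on the signs, and $0\le\Gamma\le C\Upsilon$ by (7).

Finally, $N\mathbb E_0(x+y)=\sum_{c\subset A,\,c'\subset A'}B_{cc'}\sigma_c\sigma'_{c'}$, where the matrix $B$ depends only on $(A,A')$ and
$$|B_{cc'}|\le CN\eta_1^2M^{-|c\cup c'|}.$$
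For each $c$ we have $\sum_{c'\subset A'}M^{-|c\cup c'|}\le M^{-q}(1+\rho)^q$, and likewise with the roles exchanged. Bounding the operator norm by the largest absolute row or column sum gives
$$\|B\|_{\rm op}\le CN\eta_1^2M^{-q}=O(N^{1/2+\delta}n^{-q})=O(N^{-4\delta}).$$
The Frobenius norm satisfies
$$\|B\|_F^2\le CN^2\eta_1^4M^{-q}\rho^{2q}\,\Upsilon=O(N^{-\delta})\,\Upsilon .$$

Since $\cosh t\le e^{t^2/2}$, replacing first $\sigma$ and then $\sigma'$ by independent standard Gaussian vectors can only increase $\mathbb E\exp(\sigma^\top B\sigma')$. For large $N$ it follows that
$$\mathbb E_{\sigma,\sigma'}\exp(\sigma^\top B\sigma')\le\det(\mathrm{Id}-B^\top B)^{-1/2}\le\exp\|B\|_F^2 .$$
Substituting these bounds in (13) gives, for a deterministic sequence $\epsilon_N\to0$,
$$\mathbb E\langle L_\omega,L_{\omega'}\rangle^N\le\mathbb E_{A,A'}\exp(h^2\Gamma+\epsilon_N\Upsilon). \tag{14}$$

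**Step 5: averaging over the locations.** We first show that $\limsup_N\mathbb Ee^{t\Upsilon}<\infty$ for every fixed $t>0$. Let $J=|A\cap A'|$. Its mean is $\mu=n\rho=M\rho^2$, which tends to infinity by (6). At most $J^in^{2(q-i)}$ pairs $(c,c')$ have $|c\cap c'|=i$, so
$$\Upsilon\le\sum_{i=0}^q(J/\mu)^i .$$
This is bounded when $J\le2\mu$. When $J>2\mu$, the inequality $J/\mu\le1/\rho$ gives
$$t\Upsilon\le\frac{t(q+1)J}{n\rho^q}\le\frac J{10}$$
for large $N$. Hoeffding's comparison gives $\mathbb Ee^J\le e^{(e-1)\mu}$. Hence
$$\mathbb E\big[e^{J/10};\,J>2\mu\big]\le e^{-1.8\mu}\,\mathbb Ee^J\le1,$$
which proves the claim.

We next show that $\Gamma\to I_R-I_k$ in probability. Its mean is $\mathbb E_0(v1_E)$, which has this limit. Let bars denote quantities computed from an independent copy of $W$. Then
$$\mathbb E\Gamma^2=\mathbb E_0\big(v\bar v\,1_E1_{\bar E}\,\psi^2\big),\qquad\psi=\frac{\mathbb P_A(|V\cap A|=|\bar V\cap A|=q)}{p_{|V|}\,p_{|\bar V|}} .$$
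Let $i=\min(|V\cap\bar V|,q)$. If $i=0$, then $\psi\to1$ uniformly on $E\cap\bar E$, by (8). If $i\ge1$, the event in the numerator requires $A$ to contain at least $2q-i$ points of $V\cup\bar V$, so $\psi\le C\rho^{-i}$. By (7), the probability that $|V\cap\bar V|\ge i$ is at most $\binom Mi(C/M)^{2i}\le CM^{-i}$. Therefore
$$\mathbb E\Gamma^2\le\{1+o(1)\}(\mathbb E\Gamma)^2+C\sum_{i=1}^q\mu^{-i},$$
and the variance of $\Gamma$ tends to zero.

The integrand on the right of (14) thus converges to $\Lambda$ in probability. It is bounded by $e^{C\Upsilon}$, which has a bounded second moment, so it is uniformly integrable. This proves (12), and hence (10).

**Step 6: the power bound.** By (10), $\limsup_N\mathbb E_{\mathbb P_*^N}\phi_N\le\alpha$. Under both $\mathbb P_*$ and (3), $U$ has law $\pi_0$ and $Q$ is conditionally Gaussian with unit variance. The two conditional means differ by $\tau$ times the bounded function
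$$(m-m_{\mathcal G})+(Z-m)1_{E^c}.$$
Its two terms are orthogonal, so its second moment tends to
$$I_*=\mathbb E_0(m-m_{\mathcal G})^2+I_k+(I_\infty-I_R).$$
The log likelihood ratio of the two samples is therefore asymptotically normal with variance $h^2I_*$. Its limiting mean is $-h^2I_*/2$ under $\mathbb P_*^N$ and $h^2I_*/2$ under (3). By the Neyman–Pearson lemma, the upper limit of the power is at most $\Phi(h\sqrt{I_*}-z_\alpha)$. Letting $R\to\infty$ and refining $\mathcal G$ as in Proposition 2 gives $I_*\to I_k$. ∎
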